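# Deep Fades Limit the Acceleration of Federated Learning with Downlink Channel Inversion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider federated learning in which a parameter server (PS) broadcasts an uncoded model to $M\ge2$ devices over parallel Rayleigh fading subchannels. Each device inverts its channel and runs gradient steps from the resulting noisy model. The losses are smooth and strongly convex with condition number $\kappa$, the gradients are exact, and the uplink is error-free. We ask how many global iterations are needed to come within logarithmic factors of the error floor. Suppose that the signal-to-noise ratio (SNR) exceeds $\kappa$, and the dimension exceeds the SNR, by suitable logarithmic factors, and that the dimension and the numbers of devices and local steps are polynomial in $\kappa$. We prove that $\widetilde\Omega(\kappa/M)$ iterations are necessary, whatever the PS transmits and computes. Momentum at the PS attains this bound for $M\le\sqrt\kappa$. The accelerated order $\sqrt\kappa$ therefore requires about $\sqrt\kappa$ devices. We then show that the obstruction is caused by deep fades. Without fading, and at the same SNR, $\widetilde O(\sqrt\kappa+\kappa^{2/3}M^{-1/3}+\kappa^{4/5}/M)$ iterations suffice. The same bound holds with fading if the devices combine logarithmically many receptions of each broadcast.

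## I. Introduction

In federated learning (FL), devices that hold private data train a common model through a parameter server (PS). When the PS is a wireless access point, a simple way to distribute the model is to transmit its entries without coding. Every device then computes its gradients at a different, randomly displaced point. This limits the accuracy of training, and it may also limit its speed.

Amiri, Gündüz, Kulkarni and Poor [1] studied such an analog downlink with Rayleigh fading and channel inversion at the devices. For smooth and strongly convex losses, they obtained an upper bound with an unaccelerated contraction term and a residual error. Later analyses found schedules for the signal-to-noise ratio (SNR) under which federated averaging keeps its noise-free rate [2], [3]. These are guarantees for particular algorithms, and lower bounds for all algorithms are raised as an open direction in [3]. Lower bounds are known for analog transmission of gradients [4], and for sparsified downlinks with nonconvex losses and zero-respecting algorithms [5], [6]. They do not cover the downlink of [1].

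In this paper, we ask how much faster training over that downlink can be made. Let the losses be $L$-smooth with condition number $\kappa$, let the optimal model have norm at most $R$, and let $\rho$ be the SNR per subchannel. For this summary, let $\rho$ exceed $\kappa$, and the dimension exceed $\rho$, by suitable logarithmic factors. Let the dimension, the number $M\ge2$ of devices and the number of local steps be polynomial in $\kappa$. With exact gradients and an error-free uplink, we obtain the following numbers of global iterations for reaching excess loss $\widetilde O(LR^2/\rho)$.

| Downlink and receiver | Global iterations | Result |
|---|---|---|
| Fading, channel inversion, any PS, local steps allowed | $\widetilde\Omega(\kappa/M)$ | Theorem 1, Corollary 1 |
| Fading, channel inversion, momentum at the PS | $\widetilde O(\sqrt\kappa+\kappa/M)$ | Theorem 2 |
| No fading, or fading with diversity combining | $\widetilde O(\sqrt\kappa+\kappa^{2/3}M^{-1/3}+\kappa^{4/5}/M)$ | Theorem 3, Corollary 2 |

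The first two rows match for $M\le\sqrt\kappa$. With a bounded number of devices, neither server momentum nor local steps improve polynomially on the order $\kappa$ of gradient descent. The third row is polynomially smaller than the first whenever $M\le\kappa^{1/2-c}$ for a fixed $c>0$. The lower bound concerns devices that start from the equalized signal of the current iteration. It does not apply to coded transmission, or to devices that accumulate model differences.

The closest results come from optimization with inexact oracles. Devolder, Glineur and Nesterov [7] treat gradients at shifted points as an inexact oracle, and show that acceleration must accumulate worst-case oracle errors. Our shifts are symmetric, independent, and generated by the channel, so an adversary cannot choose them. On the positive side, randomized smoothing [8] with accelerated stochastic approximation [9], [10] gives the order $\sqrt\kappa+\kappa/M$ for zero-mean shifts of finite variance. Theorem 2 adapts that known argument to channel inversion. Our contributions are Theorems 1 and 3: the term $\kappa/M$ is necessary for channel inversion, and it can be beaten for Gaussian shifts.

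The lower bound uses a maximum of hidden linear functions [11], smoothing by infimal convolution [12], and a wall that masks distant queries [13]. The new step is to let a deep fade select which linear function a device sees. Theorem 3 uses an accelerated proximal method with a stochastic inner solver [14], and treats the bias and variance of that solver separately, as in [15]. The mean of a constant-step stochastic gradient iterate is known to have small bias under higher-order smoothness [16]. We prove a bound of this kind with Lipschitz gradients alone. It rests on a Wasserstein estimate whose fixed-dimension asymptotic counterpart appears in [17].

Section II gives the system model. Sections III and IV describe the two training approaches. Section V states the convergence results, and Section VI concludes. The proofs of the theorems are in the Appendices.

*Notation:* We write $[n]=\{1,\dots,n\}$ and $(t)_+=\max\{t,0\}$. The Euclidean norm is $\|\cdot\|$, and $\circ$ is the entry-wise product. For $\theta=(\theta_{\rm re},\theta_{\rm im})\in\mathbb R^n\times\mathbb R^n$, we identify $\theta$ with the complex vector that has these real and imaginary parts. The symbols $\widetilde O$, $\widetilde\Omega$ and $\widetilde\Theta$ hide logarithmic factors.

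## II. System Model

Device $m\in[M]$ holds a loss $F_m:\mathbb R^d\to\mathbb R$, where $d=2n$, and can evaluate its value and gradient exactly. The objective is $F=\frac1M\sum_mF_m$.

In global iteration $t$, the PS transmits $x(t)\in\mathbb C^n$ with $\|x(t)\|^2\le P$. Device $m$ receives
$$
y_m(t)=h_m(t)\circ x(t)+z_m(t). \tag{1}
$$
All entries of the gains $h_m(t)$ and noises $z_m(t)$ are independent $\mathcal{CN}(0,1)$ variables. This is the downlink of [1], with the gain variance absorbed into $P$. We set $\rho=P/n$.

An *analog scheme* with $T$ global iterations and $\tau$ local steps proceeds as follows in each iteration.

1. The PS selects any feasible $x(t)$, using everything observed in earlier iterations.
2. Device $m$ selects an equalizer $w_m(t)\in\mathbb C^n$ and sets $\theta_m^1(t)=w_m(t)\circ y_m(t)$. The equalizer may depend on earlier iterations, on $x(t)$ and on $h_m(t)$, but not on the current noise.
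3. Device $m$ computes
$$
\theta_m^{i+1}(t)=\theta_m^i(t)-\eta_m^i(t)\nabla F_m(\theta_m^i(t)),\qquad i\in[\tau]. \tag{2}
$$
The step sizes lie in $[0,1/\mu]$, where $\mu$ is the strong convexity parameter. They may depend on earlier iterations and on the device's own observations.
4. Every device reports its gains, received signal, iterates, loss values and gradients to the PS without error.

The PS finally outputs any point $\theta_{\rm out}$. All choices may be randomized.

The scheme uses *channel inversion* if $w_{m,i}(t)=1/(\alpha(t)h_{m,i}(t))$, where the PS selects $\alpha(t)>0$ together with $x(t)$. The algorithm analyzed in [1], run with full local gradients, is of this form. So are its variants with server momentum, transmit power allocation and adaptive step sizes.

## III. Server Momentum Approach

Both of our approaches use $\tau=1$ and a fixed $\alpha$, and need only the average of the local updates. The PS knows the constants in Assumptions 1–3 below.

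**Downlink transmission.** To broadcast a point $\omega$, the PS sends $x=\alpha\omega$. Channel inversion gives device $m$ the point $\omega+\xi_m$, where $\xi_{m,i}=z_{m,i}/(\alpha h_{m,i})$.

**Uplink transmission.** From the average update, the PS obtains
$$
\widehat g(\omega)=\frac1M\sum_{m=1}^M\nabla F_m(\omega+\xi_m). \tag{3}
$$

The PS uses the following standard accelerated recursion (cf. [9]). Here $\Pi$ is the projection onto $\mathcal X=\{\theta:\|\theta\|\le R\}$.

**Algorithm 1** (parameters $\mu_0,q,N$ and a gradient estimator $g$). Set $\theta_0=\zeta_0=0$. For $j=0,\dots,N-1$, compute
$$
\begin{aligned}
\omega_j&=\frac{\theta_j+q\zeta_j}{1+q},\\
\zeta_{j+1}&=\Pi\Big((1-q)\zeta_j+q\omega_j-\frac q{\mu_0}g(\omega_j)\Big),\\
\theta_{j+1}&=(1-q)\theta_j+q\zeta_{j+1}.
\end{aligned}
$$

The server momentum approach takes $\alpha=\sqrt P/R$, $g=\widehat g$, $\mu_0=\mu$, $q=\min\{(2\kappa)^{-1/2},M/\kappa\}$ and $N=\lceil q^{-1}\ln\rho\rceil$. It outputs $\theta_N$. Every broadcast point lies in $\mathcal X$, so the power constraint holds.

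## IV. Proximal Approach and Diversity Combining

We first describe this approach for a downlink without fading, in which all gains equal one. Set $\alpha=\sqrt P/(8R)$, and
$$
M'=\min\{M,\sqrt\kappa\},\quad
\beta=\min\{\kappa^{-1/5},1/M'\},\quad
\lambda=\frac{L}{(\beta^2\kappa)^{1/3}},\quad
\eta=\frac{\beta M'}{2L}. \tag{4}
$$

**Inner iterations.** Given $\omega\in\mathcal X$, the PS sets $u_0=\omega$ and performs $K=\lceil(\eta\lambda)^{-1}\ln(\kappa\rho)\rceil$ global iterations of
$$
u_{t+1}=u_t-\eta\big(\widehat g(u_t)+\lambda(u_t-\omega)\big). \tag{5}
$$
It then forms $g(\omega)=\lambda(\omega-u_K)$.

**Outer iterations.** The PS runs Algorithm 1 with this estimator and with $\mu_0=\mu/3$, $q=\sqrt{\mu/(6\lambda)}$ and $N=\lceil q^{-1}\ln\rho\rceil$. It runs (5) once more from $\omega=\theta_N$ and outputs $u_K$. If a point to be broadcast has norm above $8R$, the PS stops and the run counts as a failure. The power constraint is therefore never violated.

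**Diversity combining.** Over the fading channel (1), the PS repeats each broadcast in $J$ consecutive global iterations. On a given subchannel, let $h^{(l)},y^{(l)}$, $l\in[J]$, be a device's gains and received symbols, and let $\Gamma=\sum_l|h^{(l)}|^2$. The device computes $\sum_l\overline{h^{(l)}}y^{(l)}/(\alpha\Gamma)$. If $\Gamma\ge1$, it adds independent $\mathcal{CN}(0,(1-1/\Gamma)/\alpha^2)$ noise. It evaluates its gradient at the resulting point. Since this receiver combines several iterations, it lies outside the class of Section II.

## V. Convergence Analysis

### A. Preliminaries

Let $\theta^*$ minimize $F$, and let $F^*=F(\theta^*)$.

**Assumption 1.** Each $\nabla F_m$ is $L$-Lipschitz.

**Assumption 2.** Each $F_m$ is $\mu$-strongly convex. We write $\kappa=L/\mu$.

**Assumption 3.** The minimizer satisfies $\|\theta^*\|\le R$.

We call losses satisfying these assumptions *admissible*. We do not impose the bounds on gradients and gradient perturbations in [1, Assumptions 3 and 4], and we do not restrict the heterogeneity of the losses.

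### B. Convergence Rate

**Theorem 1.** Let $M\ge2$ and $120\le\kappa\le\rho$. Consider any analog scheme over (1), and an integer $n_0$ with
$$
1600\,\rho\ln(\rho MT\tau)\le n_0\le n .
$$
Suppose that the scheme uses channel inversion, or that $n_0=n$. Then there are admissible losses for which, with probability at least $0.9$,
$$
F(\theta_{\rm out})-F^*\ \ge\ 10^{-7}\,\frac{LR^2}{n_0}\,
\min\Big\{\frac\rho\kappa,\ 1+\sqrt{\frac{\kappa}{MT}}\Big\}. \tag{6}
$$

*Proof.* See Appendix A. ∎

**Corollary 1.** There are universal constants $c,C>0$ with the following property. Let $M\ge2$, $\kappa\ge120$, $s\ge1$, $\rho\ge\kappa$ and $\ell_0=\ln(\rho\tau)$. Suppose that $\rho\ge Cs\kappa\ell_0$ and $n\ge3200\rho\ell_0$. If a scheme with channel inversion has excess loss at most $sLR^2/\rho$ with probability at least $1/2$ for all admissible losses, then
$$
T\ge\frac{c\,\kappa}{Ms^2\ell_0^2}.
$$
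If also $n\le6400\rho\ell_0$, the conclusion holds for every analog scheme.

*Proof.* We may assume $MT\le\kappa$, so that $\ln(\rho MT\tau)\le2\ell_0$. Apply Theorem 1 with $n_0=\lceil3200\rho\ell_0\rceil$ in the first case and $n_0=n$ in the second. This gives $\min\{\rho/\kappa,\sqrt{\kappa/(MT)}\}\le C's\ell_0$ for a universal $C'$. Taking $C>C'$ excludes the first term of the minimum. ∎

**Theorem 2.** Let $\rho\ge3$. Over (1), the approach of Section III uses
$$
T=\big\lceil\max\{\sqrt{2\kappa},\ \kappa/M\}\ln\rho\big\rceil
$$
global iterations. For all admissible losses, with probability at least $0.9$,
$$
F(\theta_{\rm out})-F^*\le60\,\frac{LR^2}{\rho}\ln(1+20nMT).
$$

*Proof.* See Appendix D. ∎

**Remark 1.** Let $s$ be a sufficiently large constant times $\ln n$, assume the conditions of Corollary 1, and let $n$ and $\tau$ be polynomial in $\kappa$. For $2\le M\le\sqrt\kappa$, the optimal number of iterations with channel inversion is then $\widetilde\Theta(\kappa/M)$. The target accuracy is also optimal up to logarithms, since (6) gives excess loss $\widetilde\Omega(LR^2/\rho)$ for every $T$ covered by Theorem 1.

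**Remark 2.** The case $n_0=n$ covers truncated inversion and linear minimum mean-square error equalization. These receivers therefore do not remove the obstruction when $n$ is of order $\rho\ell_0$. Heterogeneous losses are used in the proof only to handle local steps. For $\tau=1$, the same proof works with identical losses and any $M\ge1$.

**Theorem 3.** There is a universal constant $\rho_0$ such that the following holds for $\rho\ge\max\{\kappa,\rho_0\}$ and all $n,M\ge1$. Without fading, the approach of Section IV uses
$$
T=O\Big(\Big(\sqrt\kappa+\frac{\kappa^{2/3}}{M^{1/3}}+\frac{\kappa^{4/5}}M\Big)\ln^2\rho\Big) \tag{7}
$$
global iterations. For all admissible losses, its excess loss is $O(LR^2/\rho)$ with probability at least $0.93$. The implied constants are universal.

*Proof.* See Appendix E. ∎

**Corollary 2.** Let $\rho$ and $T$ be as in Theorem 3. Over the fading channel (1), diversity combining attains excess loss $O(LR^2/\rho)$ with probability at least $0.9$ in $O(T\ln(nMT))$ global iterations.

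*Proof.* The joint density of the $J$ exponential variables $|h^{(l)}|^2$ is at most one, so $\Pr(\Gamma<1)\le1/J!$. Take the least $J$ with $J!\ge50nMT$. With probability at least $0.98$, all $nMT$ combined gains are at least one. Conditionally on any such gains, the errors in the devices' estimates are independent $\mathcal{CN}(0,1/\alpha^2)$ variables. Theorem 3 then applies. ∎

**Remark 3.** The gain in Corollary 2 does not come from the extra energy. Spending $J$ times the power with channel inversion replaces $(\rho,s)$ by $(J\rho,Js)$ in Corollary 1. Provided $n$ is large enough for that corollary to apply, the lower bound changes only by logarithmic factors.

## VI. Conclusions

We have determined, up to logarithms, the number of iterations needed to approach the error floor of FL with downlink channel inversion in the high-dimensional, high-SNR regime of Remark 1. It is $\kappa/M$ for $2\le M\le\sqrt\kappa$, even with an arbitrary PS and polynomially many local steps. For $M$ polynomially smaller than $\sqrt\kappa$, a channel without fading permits polynomially fewer iterations, and logarithmic diversity recovers this gain under fading. We do not know whether (7) is optimal. The optimal rate for accuracies polynomially above the floor also remains open.

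## Appendix A: Proof of Theorem 1

The losses hide $k$ random directions, and a good output must be correlated with all of them. A deep fade displaces some coordinate of the received model. This displacement masks all but a few of the directions that are still unknown.

**Construction.** Set $\ell=\ln(\rho MT\tau)$, $\nu=2/\kappa$, $G=1/100$, and
$$
D=\max\Big\{\frac1{10},\ \min\Big\{\frac\rho\kappa,\ 10^{-3}\sqrt{\frac\kappa{MT}}\Big\}\Big\},\qquad
k=\Big\lfloor\frac\kappa{1200D}\Big\rfloor,\qquad
\gamma=\frac1{100D\sqrt k}.
$$
Since $120\le\kappa\le\rho$, we have
$$
1\le k\le\frac\rho{120},\qquad \frac\kappa{2400D}\le k\le\frac\kappa{1200D},\qquad D\kappa\le\rho. \tag{8}
$$

Partition $[n]$ into the blocks $\mathcal B_j=\{i:i\equiv2j-1\text{ or }2j\pmod{2k}\}$, $j\in[k]$. Let $a_i=2$ for $i\le n_0$ and $a_i=0$ otherwise. We use the coordinates
$$
u=\theta_{\rm re}-a,\qquad v=\theta_{\rm im}.
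$$
Draw $s_1,\dots,s_k$ independently and uniformly from $\{\pm n^{-1/2}\}^n$. Define the convex functions
$$
\phi_0=2\|u\|_1+\frac{\|v\|}{\sqrt k}-4D,\qquad
\phi_j=\langle s_j,v\rangle+\max_{i\in\mathcal B_j}|u_i|,\quad j\in[k].
$$
For $S\subseteq[k]$, let $f_S=G\max_{j\in S\cup\{0\}}\phi_j$, and let
$$
H_S(\theta)=\min_p\Big\{f_S(p)+\frac12\|p-\theta\|^2\Big\} \tag{9}
$$
be its Moreau envelope. This function is convex and $1$-smooth. If $p$ attains the minimum, then $\nabla H_S(\theta)=\theta-p\in\partial f_S(p)$. Hence
$$
\|\nabla_uH_S\|_\infty\le2G,\qquad \|\nabla_vH_S\|\le G. \tag{10}
$$

Coordinate $i$ is *marked* for device $m$ if $i\equiv m\pmod2$. Let $M_i$ be the number of devices for which it is marked. Set $b_{m,i}=1$ for these devices and $b_{m,i}=-M_i/(M-M_i)$ for the others. Then $\sum_mb_m=0$ and $|b_{m,i}|\le2$. The normalized losses are
$$
F_m=H_{[k]}+\frac\nu2\big(\|u\|^2+\|v\|^2\big)+\langle b_m,u\rangle. \tag{11}
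$$

We have $H_{[k]}\ge-4DG$ everywhere, and $F\le0$ at $(u,v)=(0,0)$. The minimizer therefore satisfies $\|u\|^2+\|v\|^2\le8DG/\nu\le n_0$. Since $\|a\|=2\sqrt{n_0}$, its norm in the $\theta$ coordinates is at most $3\sqrt{n_0}$.

With $A=R/(3\sqrt{n_0})$, the functions $\theta\mapsto\frac L2A^2F_m(\theta/A)$ are thus admissible. This rescaling preserves the class of analog schemes and the use of channel inversion, and it turns the step size range into $[0,1/\nu]$. Moreover, $D$ is at least $1/1010$ times the minimum in (6). It therefore suffices to prove excess loss at least $D/300$ for (11).

**An auxiliary run.** Within each global iteration, serve the devices one after another. A *turn* consists of the $\tau$ gradient queries of one device in one iteration. Call a point *open* if
$$
\sum_{i=1}^n(|u_i|-2G)_++\frac{\|v\|}{2\sqrt k}\le5D. \tag{12}
$$
Call coordinate $i$ *large* if $|u_i|>0.05$. An open point has at most $167D$ large coordinates.

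The auxiliary run maintains a set $S$, initially empty. At the first open query of a turn, if there is one, it adds to $S$ every $j$ whose block contains a large coordinate. It does so before answering that query. Every query is answered using (11) with $H_S$ in place of $H_{[k]}$.

This run reads $s_j$ only after $j$ enters $S$. Conditionally on its history, the vectors $s_j$ with $j\notin S$ therefore keep their original distribution.

A turn has a *spike* if its first query has $u_i\le-1$ for a marked coordinate $i$ whose block is outside $S$ at the start of the turn.

**Lemma 1.** Conditionally on the history before a turn that starts with $|S|\le k/2$, the turn has a spike with probability at least $1-e^{-\ell}$.

*Proof.* See Appendix B. ∎

Let $\mathcal E$ be the event that the following three statements hold.

- (E1) $|\langle s_j,\sum_{l\ne j}s_l\rangle|\le1/2$ for all $j\in[k]$.
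- (E2) At every query, and at the output, $|\langle s_j,v\rangle|\le\gamma\|v\|$ for all $j$ that are outside $S$ when that point is formed.
- (E3) Every turn that starts with $|S|\le k/2$ has a spike.

By Hoeffding's inequality, each condition in (E1) fails with probability at most $2e^{-n/(8k)}$. Each condition in (E2) fails with probability at most $2e^{-n\gamma^2/2}$. By (8), $n/(8k)\ge2\ell$ and $n\gamma^2/2\ge0.06\,n/(D\kappa)\ge2\ell$. Thus
$$
\Pr(\mathcal E^c)\le2k(MT\tau+2)e^{-2\ell}+MTe^{-\ell}<0.1 .
$$

**Lemma 2.** On $\mathcal E$, we have $|S|\le k/2$ throughout. Moreover, $H_S$ and $H_{[k]}$ have the same value and gradient at every query.

*Proof.* See Appendix C. ∎

Couple the true and auxiliary runs through the same vectors $s_j$, channels and internal randomness. By Lemma 2 and induction over the queries, the two runs coincide on $\mathcal E$.

**Excess loss.** Consider the point $u=0$, $v=-2D\sum_js_j$. By (E1), it satisfies $\langle s_j,v\rangle\le-D$ for all $j$, and $\|v\|^2\le6D^2k$. Hence $\phi_0,\dots,\phi_k$ are all at most $-D$ there. By (8),
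$$
F^*\le-GD+3\nu D^2k\le-\frac D{200}. \tag{13}
$$

At the output, some $j$ is still outside $S$. Since $f_{[k]}\ge G\langle s_j,v\rangle$, we have $H_{[k]}\ge G\langle s_j,v\rangle-G^2/2$. Using (E2), (8) and $D\ge1/10$, we obtain
$$
\begin{aligned}
F(\theta_{\rm out})&\ge-G\gamma\|v\|+\frac\nu2\|v\|^2-\frac{G^2}2
\ge-\frac{G^2\gamma^2}{2\nu}-\frac{G^2}2\\
&\ge-\frac{6\cdot10^{-6}}D-5\cdot10^{-5}\ge-0.0011D.
\end{aligned}
$$
Together with (13), this gives excess loss at least $D/300$ on $\mathcal E$. By averaging, some fixed choice of $s_1,\dots,s_k$ has this excess loss with probability at least $0.9$. ∎

## Appendix B: Proof of Lemma 1

We drop the indices $m$ and $t$ and condition also on the choices of the PS in the current iteration. The device's current gains and noises are independent of everything conditioned on.

Let $I$ be the set of marked coordinates in blocks outside $S$. It consists of at least $k/2$ residue classes modulo $2k$. Since $n_0\ge2k$,
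$$
|I|\ge\frac n8,\qquad |I\cap[n_0]|\ge\frac{n_0}8,\qquad \frac1{|I|}\sum_{i\in I}|x_i|^2\le8\rho. \tag{14}
$$

Let $Q$ be the standard normal tail function. The Rayleigh error probability formula [18, Ch. 3] states that, for $h\sim\mathcal{CN}(0,1)$ and $t\ge0$,
$$
\psi(t):=\mathbb E\,Q(\sqrt2\,t|h|)=\frac12\Big(1-\frac t{\sqrt{1+t^2}}\Big)\ge\frac1{4(1+t^2)}. \tag{15}
$$

*Arbitrary equalizers with $n_0=n$.* Given the gains and the equalizer, the variables $\mathrm{Re}(w_iy_i)$ are independent Gaussians. They have means at most $|w_ih_ix_i|$ and variances $|w_i|^2/2$. Each is nonpositive with probability at least $Q(\sqrt2|h_ix_i|)$, including when $w_i=0$. In that case $u_i\le-2$.

Averaging over the independent gains, the probability of no spike is at most $\prod_{i\in I}(1-\psi(|x_i|))$. By (14), (15) and Jensen's inequality,
$$
\sum_{i\in I}\psi(|x_i|)\ge\frac{n/8}{4(1+8\rho)}\ge\ell .
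$$

*Channel inversion.* Now the variables $u_i=\mathrm{Re}(x_i+z_i/h_i)/\alpha-a_i$ are independent. It suffices to show that $\sum_{i\in I}\Pr(u_i\le-1)\ge\ell$.

Suppose first that $\alpha^2\ge16P/n_0$. At most $n_0/16$ coordinates have $|x_i|>\alpha$. Thus at least $n_0/16$ coordinates of $I\cap[n_0]$ have $|x_i|\le\alpha$. Each of them has $u_i\le-1$ whenever $\mathrm{Re}(z_i/h_i)\le0$. The sum is therefore at least $n_0/32\ge\ell$.

Suppose next that $\alpha^2<16P/n_0$. Since $a_i\ge0$, we have $\Pr(u_i\le-1)\ge\psi(\alpha+|x_i|)$. The average of $1+(\alpha+|x_i|)^2$ over $I$ is at most
$$
1+\frac{32\rho n}{n_0}+16\rho\le\frac{49\rho n}{n_0}.
$$
By (15) and Jensen's inequality, the sum is at least $n_0/(1568\rho)\ge\ell$. ∎

## Appendix C: Proof of Lemma 2

**A spike persists throughout its turn.** If coordinate $i$ is marked and $u_i\le-1$, then by (10) its next value satisfies
$$
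(1-\eta\nu)u_i-\eta\big(1+\partial_{u_i}H_S\big)\le-1+\eta\nu-0.98\eta\le-1. \tag{16}
$$
Here we used $\eta\nu\le1$ and $\nu\le1/60$.

**Size of $S$.** If $D=1/10$, a point with $u_i\le-1$ is not open. By (E3), (16) and induction over the turns, $S$ remains empty. If $D>1/10$, then $D^2MT\le10^{-6}\kappa$. Each turn adds at most $167D$ indices, so
$$
|S|\le167DMT\le\frac\kappa{4800D}\le\frac k2 .
$$
In both cases, (E3) gives a spike in every turn.

**Agreement of the answers.** Fix a query $\theta$ with coordinates $(u,v)$, and let $p$ attain the minimum in (9) for the current $S$. We show that
$$
\phi_j(p)\le\max_{l\in S\cup\{0\}}\phi_l(p)\qquad\text{for all }j\notin S. \tag{17}
$$
This gives $f_{[k]}(p)=f_S(p)$. Since $f_{[k]}\ge f_S$ everywhere, $p$ then also attains the minimum defining $H_{[k]}(\theta)$. The values and gradients consequently agree.

By (10), each $u$-coordinate of $p$ is within $2G$ of $u_i$, and the $v$-part of $p$ is within $G$ of $v$.

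*Case 1: the query is not open.* Using (E2) and $\gamma\le1/(2\sqrt k)$,
$$
\phi_0(p)-\phi_j(p)\ge\sum_i(|u_i|-2G)_++\frac{\|v\|}{2\sqrt k}-4D-2G>D-2G>0 .
$$

*Case 2: the query is open.* Let $(u^0,v^0)$ be the first open query of the same turn. Unrolling (2) from that query gives
$$
u=\pi u^0-\Delta\,(b_m+\bar g_u),\qquad v=\pi v^0-\Delta\,\bar g_v . \tag{18}
$$
Here $\pi\in[0,1]$ is the product of the intervening factors $1-\eta\nu$, and $\Delta=(1-\pi)/\nu$. If $\Delta>0$, then $\bar g$ is a convex combination of gradients of $H_S$, so it satisfies (10). If $\Delta=0$, we take $\bar g=0$.

There are at least $n/3>334D$ marked coordinates. Hence one of them is large at neither of the two open queries. For that coordinate, (18) gives $0.98\Delta\le0.1$, so $\Delta\le0.11$.

If $j\notin S$, no coordinate of $\mathcal B_j$ was large at $(u^0,v^0)$. Hence
$$
\max_{i\in\mathcal B_j}|u_i|\le0.05+2.02\Delta\le0.3 .
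$$
For every $l$ that was outside $S$ at the start of the turn, (E2), (12) and (18) give
$$
|\langle s_l,v\rangle|\le\gamma\|v^0\|+\Delta G\le10\gamma D\sqrt k+\Delta G\le0.11 .
$$

Let $j_0$ be the block of the spike. It was outside $S$ at the start of the turn. By (16), it entered $S$ at the first open query, and its spike is still present. Therefore, for $j\notin S$,
$$
\phi_j(p)\le0.11+0.3+3G<1-0.11-3G\le\phi_{j_0}(p).
$$
This proves (17). ∎

## Appendix D: Proof of Theorem 2

The next lemma is a version of the standard bounds in [7], [9], [10]. We include its proof for completeness.

**Lemma 3.** Let $\Phi:\mathcal X\to\mathbb R$. Suppose that, given the past, $g(\omega)$ has mean $\bar g(\omega)$ and $\mathbb E\|g(\omega)-\bar g(\omega)\|^2\le V$. Suppose also that for each $\omega\in\mathcal X$ there is a number $\varphi(\omega)$ with
$$
\frac{\mu_0}2\|\theta-\omega\|^2\le\Phi(\theta)-\varphi(\omega)-\langle\bar g(\omega),\theta-\omega\rangle\le\frac\Lambda2\|\theta-\omega\|^2+\delta \tag{19}
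$$
for all $\theta\in\mathcal X$. Let $0<q\le1$ and $\Lambda q^2\le\mu_0/2$. Then, in Algorithm 1, the quantity $\Psi_j=\Phi(\theta_j)-\Phi(\theta^*)+\frac{\mu_0}2\|\zeta_j-\theta^*\|^2$ satisfies
$$
\mathbb E\Psi_N\le(1-q)^N\Psi_0+\frac\delta q+\frac{qV}{\mu_0}.
$$

*Proof.* Fix $j$, and write $g=g(\omega_j)$, $e=g-\bar g(\omega_j)$ and $w=(1-q)\zeta_j+q\omega_j$. Let $l(\theta)=\varphi(\omega_j)+\langle\bar g(\omega_j),\theta-\omega_j\rangle$. Since $\theta_{j+1}-\omega_j=q(\zeta_{j+1}-w)$, (19) gives
$$
\Phi(\theta_{j+1})\le(1-q)\Phi(\theta_j)+q\,l(\zeta_{j+1})+\frac{\mu_0}4\|\zeta_{j+1}-w\|^2+\delta .
$$
The projection step gives
$$
q\langle g,\zeta_{j+1}-\theta^*\rangle\le\frac{\mu_0}2\big(\|w-\theta^*\|^2-\|\zeta_{j+1}-\theta^*\|^2-\|\zeta_{j+1}-w\|^2\big).
$$
By convexity, $\|w-\theta^*\|^2\le(1-q)\|\zeta_j-\theta^*\|^2+q\|\omega_j-\theta^*\|^2$. By (19), $l(\theta^*)+\frac{\mu_0}2\|\omega_j-\theta^*\|^2\le\Phi(\theta^*)$. Combining these four inequalities,
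$$
\begin{aligned}
\Psi_{j+1}&\le(1-q)\Psi_j+\delta-\frac{\mu_0}4\|\zeta_{j+1}-w\|^2-q\langle e,\zeta_{j+1}-\theta^*\rangle\\
&\le(1-q)\Psi_j+\delta+\frac{q^2}{\mu_0}\|e\|^2-q\langle e,w-\theta^*\rangle .
\end{aligned}
$$
The last term has mean zero. Taking expectations and summing the recursion proves the lemma. ∎

Set $h_0=1/(20nMT)$. With probability at least $0.95$, all $nMT$ gains satisfy $|h|^2\ge h_0$. Condition on this event. The errors $\xi_m$ remain independent, identically distributed and symmetric.

Conditionally, $|h|^2-h_0$ is a unit exponential variable, which stochastically dominates a uniform variable on $[0,1]$. Hence
$$
\mathbb E\|\xi_m\|^2\le\frac n{\alpha^2}\int_0^1\frac{dt}{h_0+t}=\frac{R^2}\rho\ln(1+20nMT)=:r^2 .
$$

The function $\bar F(\theta)=\mathbb EF(\theta+\xi_1)$ is $L$-smooth and $\mu$-strongly convex. By Jensen's inequality and smoothness,
$$
F\le\bar F\le F+Lr^2/2. \tag{20}
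$$
The estimator (3) has mean $\nabla\bar F(\omega)$ and variance at most $L^2r^2/M$.

Apply Lemma 3 with $\Phi=\bar F$, $\Lambda=L$, $\delta=0$ and $V=L^2r^2/M$. We have $\Psi_0\le LR^2+Lr^2/2$, $(1-q)^T\le1/\rho$ and $qV/\mu\le Lr^2$. By (20), $\mathbb E[F(\theta_T)-F^*]\le3Lr^2$. Markov's inequality bounds the excess loss by $60Lr^2$ with conditional probability at least $0.95$. Since $0.95^2>0.9$, the theorem follows. ∎

## Appendix E: Proof of Theorem 3

Without fading, the errors $\xi_m$ are independent $\mathcal N(0,\sigma^2I_d)$ vectors with $r^2:=\sigma^2d=64R^2/\rho$. We take $\rho_0\ge64$, so that $r\le R$. Define $\bar F$ as in Appendix D, so that (20) holds. From (4),
$$
\kappa^{-1/2}\le\beta\le\kappa^{-1/5}\le\frac\lambda L\le1,\qquad \eta\le\frac1{2L},\qquad \frac{\eta L}M\le\beta. \tag{21}
$$
We first analyze the algorithm without its stopping rule.

**Stability of the inner iterations.** Fix $\omega\in\mathcal X$. Compare one step of (5) for two states that differ by $\Delta u$ and two sets of errors that differ by $\Delta\xi_m$. Let $\Delta g_m$ be the difference of the gradients at device $m$, and let $c=1-\eta\lambda\in[1/2,1]$.

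Convexity and smoothness give the co-coercivity inequality $\langle\Delta g_m,\Delta u+\Delta\xi_m\rangle\ge\|\Delta g_m\|^2/L$. Also, $2\langle\Delta g_m,\Delta\xi_m\rangle\le\|\Delta g_m\|^2/L+L\|\Delta\xi_m\|^2$. Hence
$$
\|c\Delta u-\eta\Delta g_m\|^2\le c^2\|\Delta u\|^2-\Big(\frac{c\eta}L-\eta^2\Big)\|\Delta g_m\|^2+c\eta L\|\Delta\xi_m\|^2 .
$$
The coefficient in parentheses is nonnegative. Averaging over $m$ and using convexity of the squared norm, the next states satisfy
$$
\|\Delta u^+\|^2\le c^2\|\Delta u\|^2+\frac{\eta L}M\sum_m\|\Delta\xi_m\|^2. \tag{22}
$$
Thus $u_t$ is a $\sqrt\beta$-Lipschitz function of the entire error sequence, for every $t$.

We use Gaussian concentration [19, Ch. 5]: a $1$-Lipschitz real function $f$ of a standard Gaussian vector satisfies $\mathbb Ee^{t(f-\mathbb Ef)}\le e^{t^2/2}$ for all real $t$. Writing $\bar u_t=\mathbb Eu_t$, we obtain, for all $w\in\mathbb R^d$,
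$$
\mathbb Ee^{\langle w,u_t-\bar u_t\rangle}\le e^{\beta\sigma^2\|w\|^2/2},\qquad\text{and hence}\qquad \mathbb E\|u_t-\bar u_t\|^2\le\beta r^2. \tag{23}
$$

The next lemma shows that fresh Gaussian noise conceals these fluctuations up to order $\beta^2$.

**Lemma 4.** Let $X\in\mathbb R^d$ have mean zero and satisfy $\mathbb Ee^{\langle w,X\rangle}\le e^{\beta\sigma^2\|w\|^2/2}$ for all $w$. Let $\xi\sim\mathcal N(0,\sigma^2I_d)$ be independent of $X$. Then the quadratic Wasserstein distance between the laws of $X+\xi$ and $\xi$ satisfies $W_2^2\le\beta^2\sigma^2d$.

*Proof.* See Appendix F. ∎

**The mean of the inner output.** Write $\bar u=\bar u_K$. By Lemma 4, there is a pair $(Y,Y')$ with the respective laws of $u_K+\xi$ and $\bar u+\xi$ such that $\mathbb E\|Y-Y'\|^2\le\beta^2r^2$. Note that $\mathbb EY=\mathbb EY'$. For any fixed $w$,
$$
\begin{aligned}
F(Y'+w)&\ge F(Y)+\langle\nabla F(Y),Y'+w-Y\rangle+\frac\mu2\|Y'+w-Y\|^2,\\
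F(Y')&\le F(Y)+\langle\nabla F(Y),Y'-Y\rangle+\frac L2\|Y'-Y\|^2 .
\end{aligned}
$$
Subtract and take expectations. With $p=\mathbb E\nabla F(Y)=\mathbb E\widehat g(u_K)$, this gives
$$
\bar F(\bar u+w)\ge\bar F(\bar u)+\langle p,w\rangle+\frac\mu2\|w\|^2-\frac L2\beta^2r^2. \tag{24}
$$

Let $\bar g=\mathbb Eg(\omega)=\lambda(\omega-\bar u)$. Extending (5) by one step gives $p-\bar g=(\bar u_K-\bar u_{K+1})/\eta$. To bound this difference, run $K$ steps from $u_0$ and from $u_1$ with the same fresh errors. The endpoints have the laws of $u_K$ and $u_{K+1}$, so (22) yields
$$
\|p-\bar g\|\le c^K\,\mathbb E\|\widehat g(\omega)\|\le c^KL(2R+r)\le\frac{3LR}{\kappa\rho}.
$$
Since $\beta^2\ge1/\kappa$, we have $\|p-\bar g\|^2/\mu\le L\beta^2r^2/2$. Set $\delta=L\beta^2r^2$. Young's inequality and (24) now give
$$
\bar F(\bar u+w)\ge\bar F(\bar u)+\langle\bar g,w\rangle+\frac\mu4\|w\|^2-\delta\qquad\text{for all }w. \tag{25}
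$$

**The outer iterations.** Define
$$
\Phi(\theta)=\min_u\Big\{\bar F(u)+\frac\lambda2\|u-\theta\|^2\Big\},\qquad
\varphi(\omega)=\bar F(\bar u)+\frac{\|\bar g\|^2}{2\lambda}-\delta .
$$
Choosing $u=\bar u$ in the minimum proves the upper bound in (19) with $\Lambda=\lambda$. For the lower bound, write $u=\bar u+w$, and use (25) and $\bar u=\omega-\bar g/\lambda$. Since $\lambda\ge\mu$,
$$
\Phi(\theta)-\varphi(\omega)-\langle\bar g,\theta-\omega\rangle
\ge\min_w\Big\{\frac\mu4\|w\|^2+\frac\lambda2\|w-(\theta-\omega)\|^2\Big\}
\ge\frac\mu6\|\theta-\omega\|^2. \tag{26}
$$

Lemma 3 therefore applies with $\mu_0=\mu/3$ and, by (23), with $V=\lambda^2\beta r^2$. Using $\mu=6\lambda q^2$, $L\beta\le\lambda$ and (4),
$$
\frac\delta q+\frac{3qV}\mu=\frac{(L\beta^2+\lambda\beta/2)r^2}q
\le\frac{3\sqrt6}2\,\beta\sqrt\kappa\Big(\frac\lambda L\Big)^{3/2}Lr^2\le3.7Lr^2 .
$$
By (20), $F^*\le\Phi(\theta^*)\le F^*+Lr^2/2$ and $\Psi_0\le2LR^2$. Hence
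$$
\mathbb E\Phi(\theta_N)-F^*\le\frac{2LR^2}\rho+4.2Lr^2\le4.5Lr^2 .
$$

For the final inner run, condition on $\omega=\theta_N$. Taking $\theta=\omega$ in (26) gives $\bar F(\bar u)\le\Phi(\omega)+\delta$. Smoothness and (23) give $\mathbb EF(u_K)\le F(\bar u)+L\beta r^2/2$. Consequently $\mathbb E[F(\theta_{\rm out})-F^*]\le6Lr^2$. By Markov's inequality, the excess loss is at most $120Lr^2=7680LR^2/\rho$ with probability at least $0.95$.

**Number of iterations.** The total is $T=(N+1)K=O\big((q\eta\lambda)^{-1}\ln^2\rho\big)$, where
$$
\frac1{q\eta\lambda}=\frac{2\sqrt6\,\kappa^{2/3}}{\beta^{2/3}M'}
=2\sqrt6\max\Big\{\frac{\kappa^{4/5}}{M'},\ \frac{\kappa^{2/3}}{(M')^{1/3}}\Big\}.
$$
This proves (7).

**Power constraint.** Let $u^\circ$ minimize $F(u)+\frac\lambda2\|u-\omega\|^2$. Then $\|u^\circ-\omega\|\le\|\theta^*-\omega\|\le2R$, so $\|u^\circ\|\le3R$. This point is fixed by (5) when the errors are zero. Comparing with it in (22) gives
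$$
\mathbb E\|u_t-u^\circ\|^2\le4R^2+\frac{Lr^2}\lambda\le4R^2+64R^2\rho^{-4/5}\le9R^2 .
$$
Thus $\|\bar u_t\|\le6R$.

The variable $\|u_t-\bar u_t\|$ has mean at most $R$ and is $1$-Lipschitz in the errors. Gaussian concentration gives
$$
\Pr(\|u_t\|>8R)\le e^{-R^2/(2\sigma^2)}\le e^{-\rho/64}.
$$
Since $T=O(\rho\ln^2\rho)$, the stopping rule is triggered with probability at most $0.02$ when $\rho_0$ is large enough. This completes the proof. ∎

## Appendix F: Proof of Lemma 4

By scaling, assume $\sigma=1$. Let $Y=X+\xi$ and $b(y)=\mathbb E[X\mid Y=y]$. The density of $Y$ relative to the standard Gaussian law $\mathcal N$ is $f(y)=\mathbb Ee^{\langle X,y\rangle-\|X\|^2/2}$, and $\nabla\ln f=b$.

Talagrand's transportation inequality [20] and the Gaussian logarithmic Sobolev inequality [21] give, respectively, the two inequalities in
$$
W_2^2(P_Y,\mathcal N)\le2\,\mathrm{KL}(P_Y\|\mathcal N)\le\mathbb E\|\nabla\ln f(Y)\|^2=\mathbb E\|b(Y)\|^2 .
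$$

The variational formula for relative entropy gives, for every $w$,
$$
\mathrm{KL}(P_{X|Y=y}\|P_X)\ge\langle w,b(y)\rangle-\ln\mathbb Ee^{\langle w,X\rangle}\ge\langle w,b(y)\rangle-\frac\beta2\|w\|^2 .
$$
Take $w=b(y)/\beta$ and average over $y$. This yields $\mathbb E\|b(Y)\|^2\le2\beta I(X;Y)$, where $I$ denotes mutual information. Finally,
$$
I(X;Y)\le\mathbb E\,\mathrm{KL}(P_{Y|X}\|\mathcal N)=\frac12\mathbb E\|X\|^2\le\frac{\beta d}2 .
$$
Hence $W_2^2(P_Y,\mathcal N)\le\beta^2d$. ∎

## References

[1] M. M. Amiri, D. Gündüz, S. R. Kulkarni, and H. V. Poor, "Convergence of federated learning over a noisy downlink," arXiv:2008.11141.

[2] X. Wei and C. Shen, "Federated learning over noisy channels: Convergence analysis and design examples," arXiv:2101.02198.

[3] A. Upadhyay and A. Hashemi, "Improved convergence analysis and SNR control strategies for federated learning in the presence of noise," arXiv:2307.07406.

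[4] S. K. Jha, P. Mayekar, and H. Tyagi, "Fundamental limits of over-the-air optimization: Are analog schemes optimal?" arXiv:2109.05222.

[5] K. Gruntkowska, A. Tyurin, and P. Richtárik, "Improving the worst-case bidirectional communication complexity for nonconvex distributed optimization under function similarity," arXiv:2402.06412.

[6] A. Tyurin, "Proving the limited scalability of centralized distributed optimization via a new lower bound construction," arXiv:2506.23836.

[7] O. Devolder, F. Glineur, and Y. Nesterov, "First-order methods of smooth convex optimization with inexact oracle," *Math. Program.*, vol. 146, 2014.

[8] J. C. Duchi, P. L. Bartlett, and M. J. Wainwright, "Randomized smoothing for stochastic optimization," arXiv:1103.4296.

[9] S. Ghadimi and G. Lan, "Optimal stochastic approximation algorithms for strongly convex stochastic composite optimization I: A generic algorithmic framework," *SIAM J. Optim.*, vol. 22, 2012.

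[10] P. Dvurechensky and A. Gasnikov, "Stochastic intermediate gradient method for convex problems with inexact stochastic oracle," arXiv:1411.2876.

[11] A. Nemirovski, "On parallel complexity of nonsmooth convex optimization," *J. Complexity*, vol. 10, 1994.

[12] C. Guzmán and A. Nemirovski, "On lower complexity bounds for large-scale smooth convex optimization," *J. Complexity*, vol. 31, 2015.

[13] S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, and A. Sidford, "Complexity of highly parallel non-smooth convex optimization," in *Proc. NeurIPS*, 2019.

[14] A. Kulunchakov and J. Mairal, "A generic acceleration framework for stochastic composite optimization," arXiv:1906.01164.

[15] H. Asi, Y. Carmon, A. Jambulapati, Y. Jin, and A. Sidford, "Stochastic bias-reduced gradient methods," arXiv:2106.09481.

[16] A. Dieuleveut, A. Durmus, and F. Bach, "Bridging the gap between constant step size stochastic gradient descent and Markov chains," *Ann. Statist.*, vol. 48, 2020.

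[17] H.-B. Chen and J. Niles-Weed, "Asymptotics of smoothed Wasserstein distances," arXiv:2005.00738.

[18] D. Tse and P. Viswanath, *Fundamentals of Wireless Communication*. Cambridge Univ. Press, 2005.

[19] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford Univ. Press, 2013.

[20] M. Talagrand, "Transportation cost for Gaussian and other product measures," *Geom. Funct. Anal.*, vol. 6, 1996.

[21] L. Gross, "Logarithmic Sobolev inequalities," *Amer. J. Math.*, vol. 97, 1975.
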